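\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}{\smallskip\noindent\textbf{Remark.}\ }{\smallskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\bx}{\bm{x}}\newcommand{\bz}{\bm{z}}\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}\newcommand{\bu}{\bm{u}}\newcommand{\bp}{\bm{p}}
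\newcommand{\bq}{\bm{q}}\newcommand{\bo}{\bm{o}}\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}\newcommand{\bmm}{\bm{m}}\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}\newcommand{\bG}{\bm{G}}\newcommand{\bL}{\bm{L}}
\newcommand{\bP}{\bm{P}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\btheta}{\bm{\theta}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cG}{\mathcal{G}}\newcommand{\Ball}{\mathbb{B}}
\newcommand{\link}{\mathsf{P}}

\title{Feature Learning under Arbitrary Data:\\ Linear Sample Complexity for Random Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp guarantees for learning index models rely on Gaussian or similarly well-behaved inputs, and even a change of covariance can make a standard training method fail. We prove that no assumption on the shape of the input distribution is needed when the target weights are random. Suppose that the label depends on $\bx\in\R^d$ through a fixed number of Gaussian random projections. Suppose also that the link is \emph{regular}, meaning that an associated low-dimensional location model is identifiable and has nonsingular Fisher information. Then, under \emph{every} input distribution, a polynomial-time algorithm reaches any fixed accuracy $\varepsilon$ from $\mathcal{O}(d)$ samples. Moreover, $d$ can be replaced by the number of principal components that carry most of the variance. The best previous bound in this setting was $d^{\mathrm{poly}(1/\varepsilon)}$. Under additive noise, regular links include all two-layer ReLU networks with distinct output weights, all univariate polynomials without a reflection symmetry, and generic continuous functions. The algorithm first reads part of the target from clusters in the data. It then learns the rest by preconditioned gradient steps that move down the spectrum of the covariance.
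\end{abstract}

\section{Introduction}

Index models, in which the label depends on a few linear projections of a high-dimensional input, are the standard testbed for feature learning. For isotropic Gaussian inputs the theory is close to complete. The sample complexity of online SGD is set by the information exponent of the link \cite{BGJ21}. That of general efficient algorithms is set by the generative exponent and its multi-index analogue \cite{DPLB24,DLB25}. For most links, $\mathcal{O}(d)$ samples are enough once the labels may be transformed.

It is much less clear how far these conclusions depend on the inputs. Mousavi-Hosseini, Wu, Suzuki and Erdogdu \cite{MWSE23} showed that a single spike in the covariance can stop spherical gradient flow. They also showed that normalization and preconditioning can turn the same spike into an advantage. Real data has much more structure than a spike. It has clusters, sparse features, many spectral scales, and coordinates that are nonlinear functions of other coordinates. This raises a basic question.
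\begin{center}
\emph{Can structure in the inputs make a typical target harder to learn than it is under Gaussian data?}
\end{center}
The word ``typical'' matters. If the target and the inputs are chosen together, even a small ReLU network encodes noisy parity constraints (Section~\ref{sec:worst}). We therefore let the input distribution be arbitrary and draw the target weights from a Gaussian, independently of the inputs. The best known guarantee in this model comes from polynomial regression and uses $d^{\mathrm{poly}(1/\varepsilon)}$ samples \cite{DSV23}.

\subsection{Contributions: learning index models under every input distribution}

We show that for a broad class of links, no structure can raise the sample complexity above $\mathcal{O}(d)$.
\begin{enumerate}[leftmargin=6mm,itemsep=0.5mm]
\item For every regular link and every $\varepsilon>0$, a single polynomial-time algorithm reaches accuracy $\varepsilon$ from $Cd$ samples under every input distribution (Theorem~\ref{thm:main}). The constant $C$ depends only on the link and on $\varepsilon$. The exponent of the running time is absolute.
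\item The bound adapts to the covariance: $d$ can be replaced by an effective dimension. The result also holds for every fixed design, and it tolerates a small constant fraction of corrupted labels (Theorem~\ref{thm:fixed}).
\item We verify regularity for two-layer ReLU networks with distinct output weights, for asymmetric univariate polynomials of any information exponent, and for generic continuous links (Proposition~\ref{prop:examples}). In particular, such ReLU networks of fixed width, with a random hidden layer, are learnable from $\mathcal{O}(d)$ samples under every distribution on the unit ball (Corollary~\ref{cor:relu}).
\end{enumerate}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} gives the theorems and the algorithm, and Section~\ref{sec:imp} gives their consequences. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendix.

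\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or operator norm, $\Ball_M$ for the closed ball of radius $M$ in $\R^r$, and $\clip_M$ for the projection onto a centered ball of radius $M$. The vector $\bG$ is standard Gaussian in $\R^r$, and $\bP_H$ is the orthogonal projection onto a subspace $H$. A \emph{field} is a family $F=(F_i)$ of random vectors indexed by some of the $N$ data points, and $\norm{F}_N^2\coloneqq\frac1N\sum_i\E\norm{F_i}^2$. Matrices indexed by data points act on fields coordinatewise.

\subsection{Further related work}

\textbf{Index Models with Gaussian Inputs.} Besides the works above, multi-index polynomials and ReLU networks are learned efficiently in \cite{CM20,CKM21}. The directions that can be found from $\mathcal{O}(d)$ samples are characterized in \cite{TDD24}. Anisotropic Gaussian inputs are studied in \cite{MWSE23,BES23,BMI25}.

\textbf{Beyond Gaussian Inputs.} Efficient methods are known for spherically symmetric or nearly Gaussian inputs \cite{ZPB23,JKMS25,LM26}, for log-concave inputs \cite{DKM26}, and for randomly shifted Gaussian inputs \cite{CMM25}. Mean-field Langevin dynamics adapts to an effective dimension under sub-Gaussian inputs, but its running time can be exponential \cite{MWE25}. Under arbitrary inputs, single-index models with a \emph{monotone} link are learned by the Isotron and its successors \cite{KS09,KKKS11,GGKS23}.

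\textbf{Random Targets.} The closest work is that of Daniely, Srebro and Vardi \cite{DSV23}. They learn random networks under any distribution on the sphere with $d^{\mathrm{poly}(1/\varepsilon)}$ samples, or $d^{\mathrm{polylog}(1/\varepsilon)}$ for certain smooth activations. Their networks may be wide and have any constant depth. We treat a fixed number of indices and obtain a linear bound. Random weights do not help if the input distribution may depend on them \cite{DV20}. In statistics, Hall and Li \cite{HL93} used random directions to justify inverse regression \cite{Li91} for standardized inputs with concentrated norms and angles.

\textbf{Tools.} Our treatment of clusters uses the energy increment argument of weak regularity \cite{FK99}. Following a Gaussian martingale in small increments is familiar from stochastic localization \cite{Eld13} and incremental message passing \cite{Mon19}. Our step-size schedule is modeled on the classical uniqueness arguments for the heat equation \cite{Tac36}.

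\section{Preliminaries: Statistical Model and Regular Links}\label{sec:prelim}

Fix the number of indices $r$. A \emph{link} is a Markov kernel $\link=(\link_{\bz})_{\bz\in\R^r}$ with values in $\R$. We assume that its second moment is locally bounded in $\bz$ and that its mean $g(\bz)\coloneqq\int y\,\mathrm{d}\link_{\bz}$ is continuous. The data follow
\begin{equation}\label{eq:model}
\bx\sim\mu,\qquad y\sim\link_{\bU^\top\bx},\qquad \bU\in\R^{d\times r}\text{ has i.i.d.\ }\mathcal{N}(0,1)\text{ entries}.
\end{equation}
The matrix $\bU$ is drawn once, independently of the inputs. The distribution $\mu$ is unknown and arbitrary, apart from the normalization $\E\norm{\bx}^2\le1$, which keeps the indices of order one. With $\bSigma\coloneqq\E[\bx\bx^\top]$, the effective dimension is
\[
d_\eta(\bSigma)\coloneqq\min\Big\{D\ge1:\ \sum_{j>D}\lambda_j(\bSigma)\le\eta\Big\}\le d,
\]
where the eigenvalues are listed in decreasing order.

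Our only structural assumption concerns the link, and it involves neither $d$ nor $\mu$. Let $\link^s_{\bw}\coloneqq\E\,\link_{\bw+\sqrt s\bG}$ be the law of the label when the index has law $\mathcal{N}(\bw,s\bI_r)$.

\begin{definition}[Regular link]\label{def:regular}
The link $\link$ is regular if the following hold for every $s>0$.
\begin{enumerate}[(i),itemsep=0mm]
\item The map $\bw\mapsto\link^s_{\bw}$ is injective.
\item For every $\bw$ and every $\bv\ne0$, some bounded function $T$ satisfies $\partial_{\bv}\int T\,\mathrm{d}\link^s_{\bw}\neq0$.
\end{enumerate}
\end{definition}

Condition (ii) says that the Fisher information about $\bw$ is nonsingular. For $r=1$, it says that every shift and rescaling of the link has generative exponent one. The information exponent can be arbitrarily large.

The link is known to the learner, except in Corollary~\ref{cor:relu}. We count running time in exact arithmetic, including eigendecompositions. Sampling from the link and evaluating fixed functions determined by it have unit cost.

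\subsection{Limitations for worst-case targets}\label{sec:worst}

In noisy planted $K$-XOR, a secret $\bv\in\{\pm1\}^d$ is observed through parities of $K$ random literals, each flipped with probability $1/4$. Predicting a fresh parity in polynomial time is believed to require $d^{K/2-o(1)}$ observations; see \cite{FPV18,KMOW17} for evidence. A standard encoding shows that regularity alone does not remove this obstacle.

\begin{proposition}\label{prop:xor}
For every $K$ there are a regular link with $r=K$, a distribution $\mu$ on the unit sphere, and matrices $\bU_{\bv}$ with bounded entries that have the following property. Suppose an algorithm predicts $g(\bU_{\bv}^\top\bx)$ within $1/4$ with probability $3/4$ from $n$ samples, for every $\bv$. Then a fresh parity can be predicted with probability $3/4$ from $n$ noisy parities, with polynomial overhead.
\end{proposition}

Thus, under this hardness assumption, no fixed power of $d$ suffices for all regular links when the target is arbitrary.

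\section{Main Results: Linear Sample Complexity under Arbitrary Inputs}\label{sec:main}

\subsection{Sample complexity}

\begin{theorem}\label{thm:main}
For every regular link and every $\varepsilon\in(0,1)$, there are constants $C,\eta>0$ and an algorithm with the following guarantee. Let $d\ge1$, and let $\mu$ be any distribution on $\R^d$ with $\E\norm{\bx}^2\le1$. Given $n\ge C\,d_\eta(\bSigma)$ samples from \eqref{eq:model} and a fresh input $\bx\sim\mu$, the algorithm outputs $\hat y$ such that
\[
\Prob\big(|\hat y-g(\bU^\top\bx)|>\varepsilon\big)\le\varepsilon .
\]
The probability is over $\bU$, the samples, $\bx$ and the algorithm. The running time is $C(nd)^{\mathcal{O}(1)}$, with an absolute exponent.
\end{theorem}

\begin{remark}
Linear dependence on $d$ is optimal for every nonconstant $g$ and small $\varepsilon$. Indeed, let $\mu$ be uniform on the standard basis and let $n\le d/2$. With probability at least $1/2$ the test input has not been seen, and then its index is independent of the data.
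\end{remark}

\begin{remark}
Alignment between the target and the data, as in \cite{MWSE23}, can be expressed by a known prior $\mathcal{N}(0,\bm\Gamma)$ on the columns of $\bU$. Applying the theorem to $\bm\Gamma^{1/2}\bx$ gives the bound $C\,d_\eta(\bm\Gamma^{1/2}\bSigma\bm\Gamma^{1/2})$ whenever $\tr(\bm\Gamma\bSigma)\le1$.
\end{remark}

Theorem~\ref{thm:main} follows from a statement in which the inputs are not random at all.

\begin{theorem}\label{thm:fixed}
For every regular link and every $\varepsilon\in(0,1)$, there are constants $C,\eta,\alpha>0$ and an algorithm with the following guarantee. Let $\bx_1,\dots,\bx_N$ be any points in the unit ball with $N\ge C\,d_\eta(\hat\bSigma)$, where $\hat\bSigma\coloneqq\frac1N\sum_i\bx_i\bx_i^\top$. Let $\bz_i\coloneqq\bU^\top\bx_i$, and draw $y_i\sim\link_{\bz_i}$ independently given $\bU$. In time $C(Nd)^{\mathcal{O}(1)}$, the algorithm outputs $\hat y_1,\dots,\hat y_N$ such that
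\[
\frac1N\sum_{i=1}^N\Prob\big(|\hat y_i-g(\bz_i)|>\varepsilon\big)\le\varepsilon .
\]
This remains true if a set of labels of expected size at most $\alpha N$ is altered arbitrarily.
\end{theorem}

\subsection{The training procedure}\label{sec:alg}

The algorithm has three stages. In this subsection, we work in the setting of Theorem~\ref{thm:fixed}.

\textbf{Stage 1: near-duplicates.} As long as some remaining point has $m_0$ remaining points within distance $\rho$, we remove these $m_0$ points and predict by averaging their truncated labels. The set $S$ that is left is \emph{$(\rho,m_0)$-separated}: each of its points has fewer than $m_0$ points of $S$ within distance $\rho$. On $S$ we will recover the indices $\bz_i$ themselves.

\textbf{Stage 2: clusters.} Call a family of vectors $(\bx_i^\perp)$ \emph{$(\delta,R)$-spread} if, for every $\norm{\bv}\le1$, at most $R$ of them satisfy $|\ip{\bx_i^\perp}{\bv}|>\delta$. We learn $\bU$ on a subspace whose removal leaves the inputs spread.

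\begin{proposition}\label{prop:cluster}
For all $\rho,m_0,\delta,\beta>0$ there are $R,\alpha>0$ such that the following holds for every $(\rho,m_0)$-separated set $S$. From the inputs alone, one can compute a subspace $H$ and a set $S'\subset S$ with $|S\setminus S'|\le\delta N$, such that the vectors $\bx_i^\perp\coloneqq\bx_i-\bP_H\bx_i$ for $i\in S'$ are $(\delta,R)$-spread. From the labels, one can then compute estimates of $\bmm_i\coloneqq\bU^\top\bP_H\bx_i$ on $S$ with $\norm{\hat\bmm-\bmm}_N^2\le\beta$.
\end{proposition}

\textbf{Stage 3: moving down the spectrum.} Fix a large constant $Q$ and set $\lambda_k\coloneqq NQ^{-k}$ for $k\ge0$. Let $\bP_k$ project onto the eigenvectors of $\sum_{i\in S'}\bx_i^\perp\bx_i^{\perp\top}$ with eigenvalue above $\lambda_k$. Define the partial index and its remaining variance by
\[
\bW_i(k)\coloneqq\bmm_i+\bU^\top\bP_k\bx_i^\perp,\qquad s_i(k)\coloneqq\norm{(\bI-\bP_k)\bx_i^\perp}^2 .
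\]
Then $\bW_i(k)$ is a Gaussian martingale that runs from $\bmm_i$ to $\bz_i$. We track it using a bounded label statistic $T:\R\to\R^q$, supplied by regularity, and its smoothed mean $\phi_s(\bw)\coloneqq\int T\,\mathrm{d}\link^s_{\bw}$.

Each point carries a current scale $k$, an estimate $\hat\bw_i\in\Ball_M$ of $\bW_i(k)$, and a weight $\omega_i\in[0,1]$. Let $\chi:\R^r\to[0,1]$ be Lipschitz, equal to one on $\Ball_{M-1}$ and to zero outside $\Ball_M$. Initially $k=0$, $\hat\bw_i=\clip_M(\hat\bmm_i)$ and $\omega_i=\chi(\hat\bmm_i)$.

A \emph{move} takes a class $\cC$ of points to a common scale $l$. Let $\Pi_\cC$ be the least-squares projection of $\R^\cC$ onto the linear functions of $\bP_l\bx_i^\perp$. Starting from $\bp_i=\hat\bw_i$, we iterate
\begin{equation}\label{eq:update}
\begin{gathered}
\bq_i=\hat\bw_i+\clip_\varrho(\bp_i-\hat\bw_i),\qquad
\bo_i=\bq_i+\bL_i\big(T(y_i)-\phi_{s_i}(\bq_i)\big),\\
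\bp\leftarrow\clip_{M'}\Big(\hat\bmm+\Pi_\cC\big[\bp-\hat\bmm+\omega\,(\bo-\bp)\big]\Big),
\end{gathered}
\end{equation}
where $\bL_i$ is the pseudoinverse of the Jacobian $\nabla\phi_{s_i}(\hat\bw_i)$ and clipping is pointwise. Apart from the clipping, this is a gradient step for a linear layer on the weighted square loss with targets $\bo_i$, preconditioned by the inverse empirical covariance. With $\bar\bp$ the average of the first $I$ iterates, we then set $\omega_i\leftarrow\omega_i\chi(\bar\bp_i)$ and $\hat\bw_i\leftarrow\clip_M(\bar\bp_i)$.

There are two kinds of moves. A \emph{short} move may cross many scales but adds little variance; it uses $s_i=s_i(l)$ and a fixed radius $\varrho>0$. A \emph{flat} move crosses boundedly many scales but may add much variance; it uses $s_i=s_i(k)$ and $\varrho=0$. Each point makes a bounded number of moves, on a schedule given in Appendix~\ref{ap:track}.

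\begin{proposition}\label{prop:track}
For every $\varepsilon\in(0,1)$ there are $s_0,\delta,\beta,\alpha>0$ such that for every $R$ there is $\Lambda_0$ with the following property. Suppose that $H$ and $S'$ depend only on the inputs, that $(\bx_i^\perp)_{i\in S'}$ is $(\delta,R)$-spread, that $\norm{\hat\bmm-\bmm}_N^2\le\beta$, and that $N\ge\Lambda_0$. Then the output of Stage 3 satisfies, for every $\eta>0$,
\[
\frac1N\sum_{i\in S'}\Prob\big(\norm{\hat\bw_i-\bz_i}>\varepsilon\big)\le\varepsilon+\frac{2}{s_0}\Big(\eta+\frac{\Lambda_0\,d_\eta(\hat\bSigma)}{N}\Big).
\]
\end{proposition}

The final prediction on $S'$ is $\hat y_i=g(\hat\bw_i)$.

\section{Implications for Neural Networks and Other Links}\label{sec:imp}

\subsection{Which links are regular}

Consider labels $y=g(\bz)+\epsilon$, where $\epsilon$ is independent, centered and sub-exponential. We allow $\epsilon=0$.

\begin{proposition}\label{prop:examples}
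The link is regular in each of the following cases.
\begin{enumerate}[(a),itemsep=0mm]
\item $g(\bz)=\sum_{j=1}^ra_j\max(z_j+b_j,0)$, where the $a_j$ are distinct and nonzero.
\item $r=1$, and $g$ is a polynomial with no symmetry of the form $g(2c-z)\equiv g(z)$.
\item $g$ is smooth and proper, and it has $r+1$ affinely independent nondegenerate critical points, each of which is the only critical point on its level set.
\item $g$ belongs to a certain dense $G_\delta$ subset of the bounded continuous functions on $\R^r$.
\end{enumerate}
\end{proposition}

Case (b) includes every Hermite polynomial of odd degree. For these links, the information exponent does not affect the dependence on $d$ under any input distribution.

\subsection{Two-layer networks with unknown output layer}

Since Theorem~\ref{thm:fixed} tolerates altered labels, the link only needs to be known approximately. It can therefore be selected from a compact family by validation.

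\begin{corollary}\label{cor:relu}
Let $\Theta\subset\R^{2r}$ be a compact set of pairs $(\bm a,\bm b)$ in which the $a_j$ are distinct and nonzero. Fix $\sigma,\varepsilon>0$. Let
\[
y=f(\bx)+\mathcal{N}(0,\sigma^2),\qquad f(\bx)=\sum_{j=1}^ra_j\max(\ip{\bu_j}{\bx}+b_j,0),
\]
with independent $\bu_j\sim\mathcal{N}(0,\bI_d)$ and unknown $(\bm a,\bm b)\in\Theta$. There is a polynomial-time algorithm that achieves $\E(\hat y-f(\bx))^2\le\varepsilon$ from $C(\Theta,\sigma,\varepsilon)\,d$ samples, under every input distribution on the unit ball.
\end{corollary}

\section{Technical Overview}\label{sec:overview}

For isotropic Gaussian inputs, one regresses a transformed label on $\bx$. The linear Hermite component of the transformed link gives $\bU$, and the higher components are orthogonal to all linear functions. For general inputs, the higher components leak into the regression, and more samples do not remove this bias. When $\bU$ is random, the component of degree $p$ has covariance kernel proportional to $\ip{\bx}{\bx'}^p$. So the leak is determined by the geometry of the inputs, and it has two sources.

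The first source is clusters, where $\ip{\bx}{\bx'}^p$ is as large as $\ip{\bx}{\bx'}$. A cluster can be cut into cells whose points have the form $\bar\bx+\bv_i$, with the $\bv_i$ nearly orthogonal. The labels in such a cell behave like independent draws from the location model $\link^s_{\bw}$ at $\bw=\bU^\top\bar\bx$. By identifiability, each cell yields an accurate linear measurement of $\bU$. We use these measurements to learn $\bU$ on a subspace. On the complement $\bU$ is still Gaussian, and after boundedly many rounds no clusters remain there.

The second source is a multiscale spectrum. If $\bx=(\bm a,\bm a\otimes\bm a)$, then a quadratic function of the first block is a linear function of the second. For spread inputs, we show that such leaks run only from large eigenvalues to small ones. It is therefore enough to learn the large eigenvalues first and subtract their nonlinear effect.

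The main difficulty is that there may be unboundedly many scales, while each move multiplies the accumulated error by a constant $C$. We group scales into short moves of variance $\Delta_j$. Near the current estimate, the smoothed link can be inverted exactly. A short move thus fails only when the martingale jumps out of a fixed ball, and the error obeys
\[
v_j\le C\big(v_{j-1}+e^{-c/\Delta_j}\big).
\]
Choosing $\Delta_j\asymp1/(A+J-j)$ makes the final error at most of order $e^{-A}$, whatever the number $J$ of moves. Since the harmonic series diverges, a finite $J$ covers all of the variance.

\section{Conclusion}\label{sec:conc}

For regular links and random targets, the linear sample complexity known for Gaussian inputs holds under every input distribution. Several limitations remain.
\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item The constant $C$ comes from compactness and regularity arguments, and it is very large. We do not obtain polynomial dependence on $1/\varepsilon$ or on $r$.
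\item Regularity excludes even links, networks with exchangeable neurons, and binary labels with a non-monotone link. We do not know whether the Gaussian rate $d^{\max(1,k/2)}$ for generative exponent $k$ holds for all links under all input distributions.
\item The algorithm combines clustering with preconditioned gradient steps, and it is rerun for each test input. Whether ordinary training of a neural network has the same guarantee is open.
\end{itemize}

{\small
\begin{thebibliography}{KMOW17}
\setlength{\itemsep}{0pt}
\bibitem[BES+23]{BES23} J.~Ba, M.~A.~Erdogdu, T.~Suzuki, Z.~Wang, and D.~Wu. Learning in the presence of low-dimensional structure: a spiked random matrix perspective. NeurIPS, 2023.
\bibitem[BGJ21]{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem[BMI25]{BMI25} G.~Braun, H.~Q.~Minh, and M.~Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. AISTATS, 2025.
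\bibitem[CKM21]{CKM21} S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
\bibitem[CM20]{CM20} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
\bibitem[CMM25]{CMM25} E.~Cornacchia, D.~Mikulincer, and E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT, 2025.
\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~M.~Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem[DLB25]{DLB25} A.~Damian, J.~D.~Lee, and J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem[DPLB24]{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
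\bibitem[DSV23]{DSV23} A.~Daniely, N.~Srebro, and G.~Vardi. Most neural networks are almost learnable. NeurIPS, 2023.
\bibitem[DV20]{DV20} A.~Daniely and G.~Vardi. Hardness of learning neural networks with natural weights. NeurIPS, 2020.
\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
\bibitem[FK99]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
\bibitem[FPV18]{FPV18} V.~Feldman, W.~Perkins, and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. SIAM J. Comput., 2018.
\bibitem[GGKS23]{GGKS23} A.~Gollakota, P.~Gopalan, A.~Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.
\bibitem[HL93]{HL93} P.~Hall and K.-C.~Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 1993.
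\bibitem[JKMS25]{JKMS25} N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.
\bibitem[KKKS11]{KKKS11} S.~Kakade, A.~T.~Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
\bibitem[KMOW17]{KMOW17} P.~Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
\bibitem[KS09]{KS09} A.~T.~Kalai and R.~Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT, 2009.
\bibitem[Li91]{Li91} K.-C.~Li. Sliced inverse regression for dimension reduction. JASA, 1991.
\bibitem[LM26]{LM26} H.~Latourelle-Vigeant and T.~Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.
\bibitem[Mon19]{Mon19} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. FOCS, 2019.
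\bibitem[MWE25]{MWE25} A.~Mousavi-Hosseini, D.~Wu, and M.~A.~Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. ICLR, 2025.
\bibitem[MWSE23]{MWSE23} A.~Mousavi-Hosseini, D.~Wu, T.~Suzuki, and M.~A.~Erdogdu. Gradient-based feature learning under structured data. NeurIPS, 2023.
\bibitem[T\"ac36]{Tac36} S.~T\"acklind. Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique. Nova Acta Soc. Sci. Upsal., 1936.
\bibitem[TDD+24]{TDD24} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, and F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
\bibitem[ZPB23]{ZPB23} A.~Zweig, L.~Pillaud-Vivien, and J.~Bruna. On single-index models beyond Gaussian data. NeurIPS, 2023.
\end{thebibliography}}

\appendix

\section{Background on Smoothed Links and Hermite Expansions}\label{ap:background}

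Let $\norm{T}\le1$. Then $\phi_s$ is the Gaussian smoothing of the bounded function $\bz\mapsto\int T\,\mathrm{d}\link_{\bz}$. Hence, on $\{s\ge s_*\}\times\R^r$, each derivative of $\phi$ in $(s,\bw)$ is bounded by a constant depending only on $r$, $s_*$ and its order. We use this fact without further comment.

\begin{lemma}\label{lem:stat}
Let the link be regular, and let $s_*,M>0$. There are $\kappa>0$ and $T:\R\to\R^q$ with $\norm T\le1$ such that, for all $s\in[s_*,1]$ and $\bw,\bw'\in\Ball_M$,
\[
\norm{\phi_s(\bw)-\phi_s(\bw')}\ge\kappa\norm{\bw-\bw'}\qquad\text{and}\qquad\sigma_{\min}(\nabla\phi_s(\bw))\ge\kappa .
\]
\end{lemma}
\begin{proof}
Consider the compact set of tuples $(s,\bw,\bv,t)$ with $s\in[s_*,1]$, $\norm\bv=1$, $t\ge0$ and $\bw,\bw+t\bv\in\Ball_M$. For a bounded scalar statistic, the divided difference $\int_0^1\partial_{\bv}\phi_s(\bw+at\bv)\,\mathrm{d}a$ is continuous on this set. At each tuple it is nonzero for some statistic, by Definition~\ref{def:regular}(i) if $t>0$ and by (ii) if $t=0$. Take a finite subcover, stack the corresponding statistics, and rescale.
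\end{proof}

\begin{lemma}\label{lem:cov}
Let $\norm{\bv_i}^2\ge s_*$, and let $F_i=f_i(\bU^\top\bv_i)$ be centered random vectors with $\E\norm{F_i}^2\le1$. Set $K_{ij}\coloneqq\E\ip{F_i}{F_j}$. Then
\[
\norm K\le\frac1{s_*}\Big\lVert\sum_i\bv_i\bv_i^\top\Big\rVert .
\]
If no $F_i$ has a Hermite component of degree one, then also $|K_{ij}|\le\ip{\bv_i}{\bv_j}^2/s_*^2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the Gram matrix of the vectors $\bv_i/\norm{\bv_i}$, and let $c_{i,p}$ collect the Hermite coefficients of $F_i$ of degree $p$. Then $K_{ij}=\sum_{p\ge1}\Gamma_{ij}^p\ip{c_{i,p}}{c_{j,p}}$, and the second claim follows by Cauchy--Schwarz. Moreover, $K$ is the entrywise product of $\Gamma$ with a positive semidefinite matrix whose diagonal is at most one. Schur's inequality gives $\norm K\le\norm\Gamma$.
\end{proof}

Given $\bU$, the labels are independent. So when we apply Lemma~\ref{lem:cov} to bounded functions of the labels, the label noise only adds a bounded diagonal matrix to $K$.

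\section{Proof of Proposition~\ref{prop:xor}}

Let $\bx=K^{-1/2}\sum_{j=1}^K\sigma_j\be_{i_j}$, with random signs and distinct random coordinates. Then $t\coloneqq\sqrt K\ip{\bv}{\bx}+K$ is twice the number of true literals. Their parity is therefore
\[
f(t)=\sum_{j=0}^{K-1}c_j\max(t-2j,0),\qquad c_0=\tfrac12,\quad c_j=(-1)^j\ \text{ for }j\ge1 .
\]
Choose $\alpha_j\in[1,2]$ so that the numbers $a_j=c_j/\alpha_j$ are distinct. Let $b_j=\alpha_j(K-2j)$, and let $\bU_{\bv}$ have columns $\alpha_j\sqrt K\bv$. The resulting ReLU network computes $f$. With standard Laplace noise, its link is regular by Proposition~\ref{prop:examples}(a).

Let $p_0,p_1$ be the Laplace densities centered at $0$ and $1$. Their ratio lies in $[1/3,3]$, so $(3p_b-p_{1-b})/2$ is a density. Given a noisy parity $b$, draw $y$ from this density. Averaging over the flip shows that $y$ has density $p_f$. We have thus simulated the model exactly, and rounding a prediction gives the parity. \qed

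\section{Proofs of Section~\ref{sec:main}}

Throughout, $y_i$ denotes the unaltered label. Every set, partition and subspace that we construct depends only on the inputs.

\subsection{Proof of Proposition~\ref{prop:cluster}}

\begin{lemma}\label{lem:cell}
For every $\beta'>0$ there are $R_0,\alpha>0$ with the following property. Any collection of disjoint groups of $R_0$ points of $S$ can be refined into cells, with estimates $\hat\btheta_i$, so that $\norm{\hat\btheta-\btheta}_N^2\le\beta'$. Here $\btheta_i\coloneqq\bU^\top\bar\bx$, where $\bar\bx$ is the mean of the cell containing $i$.
\end{lemma}
\begin{proof}
Choose $M$ with $4\E[\norm\bG^2;\norm\bG>M]\le\beta'/4$. Take $T$ and $\kappa$ from Lemma~\ref{lem:stat} with $s_*=\rho^2/8$. Let $\gamma\le\rho^2/8$ be small.

\textbf{Step 1. Partitioning a group.} First split the group so that $\norm{\bx_i}^2$ varies by at most $\gamma$ in each cell. Call a cell \emph{bad} if its covariance has operator norm above $\gamma$. While the bad cells hold more than a $\gamma$ fraction of the group, split each of them by the sign of $t=\ip{\bx-\bar\bx}{\be}$, where $\be$ is its top eigenvector.

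Since $|t|\le2$, a split raises the average squared norm of the cell mean, over the points of that cell, by at least $(\avg|t|)^2\ge\gamma^2/4$. The average over the group is at most one, so there are at most $4/\gamma^3$ rounds. The number of cells is thus bounded in terms of $\gamma$. For large $R_0$, cells with fewer than $\max(2m_0,1/\gamma)$ points hold at most a $\gamma$ fraction of the group. On bad or small cells we set $\hat\btheta=0$, at a total cost of at most $2r\gamma$.

\textbf{Step 2. The mean label statistic in any other cell.} Let $\be$ be a unit vector with $\bar\bx=\norm{\bar\bx}\be$. Write $\bx_i=\bar\bx+t_i\be+\bv_i$ with $\bv_i\perp\be$. Then $\avg t_i^2\le\gamma$ and $\norm{\avg\bv_i\bv_i^\top}\le\gamma$. By separation, the covariance of the cell has trace $\frac12\avg_{i,j}\norm{\bx_i-\bx_j}^2\ge\rho^2/4$. Hence $s\coloneqq\avg\norm{\bv_i}^2\ge\rho^2/8$.

Since $\norm{\bv_i}^2=\norm{\bx_i}^2-(\norm{\bar\bx}+t_i)^2$, we have $\avg|\norm{\bv_i}^2-s|\le5\sqrt\gamma$. In particular, all but an $80\sqrt\gamma/\rho^2$ fraction of the points have $\norm{\bv_i}^2\ge s/2$.

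Condition on $\bU^\top\be$. For these points, $T(y_i)$ has mean $\phi_{\norm{\bv_i}^2}(\btheta+t_i\bU^\top\be)$. By Lemma~\ref{lem:cov} and the size of the cell, their contribution to $\avg T(y_i)$ has variance $\mathcal{O}(\gamma)$. Since $\phi$ is Lipschitz and $T$ is bounded,
\[
\E\norm{\avg T(y_i)-\phi_s(\btheta)}^2\le C(r,\rho)\,\gamma .
\]

\textbf{Step 3. Inversion.} Let $\bar T$ be the observed average of $T$ in the cell, and let $\hat\btheta\in\Ball_M$ minimize $\norm{\bar T-\phi_s(\cdot)}$. If $\btheta\in\Ball_M$, then $\norm{\hat\btheta-\btheta}\le2\norm{\bar T-\phi_s(\btheta)}/\kappa$. Otherwise $\norm{\hat\btheta-\btheta}\le2\norm\btheta$. Altered labels change the field $\bar T$ by at most $2\sqrt\alpha$ in $\norm\cdot_N$. Altogether,
\[
\norm{\hat\btheta-\btheta}_N^2\le\beta'/4+2r\gamma+8(C\gamma+4\alpha)/\kappa^2,
\]
which is at most $\beta'$ for small $\gamma$ and $\alpha$.
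\end{proof}

We now prove the proposition. Start from $H=\{0\}$ and $\hat\bmm=0$, and repeat the following round. Greedily form disjoint groups of $R_0$ points, where each group has some $j\in S$ with $\ip{\bx_i^\perp}{\bx_j^\perp}>\delta^2/2$ for all its members $i$. Continue until no further group can be formed.

\textbf{Case 1. The groups cover fewer than $\delta N$ points.} We stop, and let $S'$ consist of the uncovered points. For $\norm\bv\le1$, let $\mathcal{I}=\{i\in S':\ip{\bx_i^\perp}{\bv}>\delta\}$. If $\mathcal{I}$ is nonempty, then
\[
\delta^2\le\Big\lVert\avg_{i\in \mathcal{I}}\bx_i^\perp\Big\rVert^2\le\frac{\delta^2}{2}+\frac{R_0}{|\mathcal{I}|}.
\]
Applying this to $\pm\bv$ shows that the family is $(\delta,R)$-spread with $R=4R_0/\delta^2$.

\textbf{Case 2. The groups cover at least $\delta N$ points.} We enlarge $H$. Apply Lemma~\ref{lem:cell}, and let $\Pi$ be the projection of $\R^S$ that averages over each cell and vanishes outside the groups. Let $Y$ have rows $\bx_i^\perp$ for $i\in S$, and put
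\[
A=Y^\top\Pi Y,\qquad B=Y^\top Y,\qquad\tau_0=\delta^5/8 .
\]
Then $0\preceq A\preceq B$ and $\tr B\le N$. In each cell, the mean of the $\bx_i^\perp$ has norm at least $\delta^2/2$. Therefore $\tr A\ge2\tau_0N$.

For $\tau>0$, let $\bP^\tau$ project onto the positive eigenspace of $A-\tau B$, which lies in $H^\perp$. Among all orthogonal projections $\bP$, it minimizes $\tr(A(\bI-\bP))+\tau\tr(B\bP)$. Let $f(\tau)$ be this minimum, and let $a(\tau)\coloneqq\tr(A(\bI-\bP^\tau))$. Then $a(\tau)\le f(\tau)\le\tau N$. Using $\bP^\tau$ as a competitor at $2\tau$ gives
\[
\frac{f(\tau)}{\tau}-\frac{f(2\tau)}{2\tau}\ge\frac{a(\tau)}{2\tau}.
\]
Fix an integer $L$, and sum over $\tau=\tau_02^{-1},\dots,\tau_02^{-L}$. The left side telescopes to at most $N$, so one of these values satisfies $a(\tau)\le2\tau N/L$. We add the range of this $\bP^\tau$ to $H$. Since $\tr(B\bP^\tau)\ge\tr A-a(\tau)\ge\tau_0N$, Case 2 occurs at most $1/\tau_0$ times.

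It remains to update $\hat\bmm$. Let $e=\norm{\hat\bmm-\bmm}_N^2$ be the current error. The observed field $O=\hat\btheta-\Pi\hat\bmm$ satisfies $\norm{O-\Pi Y\bU}_N^2\le2(\beta'+e)$. Hence
\[
\norm{O-\Pi Y\bP^\tau\bU}_N^2\le4(\beta'+e)+2r\,a(\tau)/N .
\]
Let $V$ minimize $\norm{O-\Pi YV}_F$ among matrices with columns in the range of $\bP^\tau$. Least squares is a projection, so the same bound holds for $\norm{\Pi Y(V-\bP^\tau\bU)}_N^2$. On the range of $\bP^\tau$ we have $B\preceq A/\tau$. The new estimate $\hat\bmm+YV$ therefore has error
\[
e'\le2e+\frac{2^{L+3}}{\tau_0}(\beta'+e)+\frac{8r}{L}.
\]
Any prescribed bound on $e'$ is met by choosing $L$ large, and then $e$ and $\beta'$ small. We choose these tolerances backwards through the at most $1/\tau_0$ rounds, starting from $\beta$. The initial error is zero, and the smallest $\beta'$ determines $R_0$ and $\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:track}}\label{ap:track}

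Set $s_0=\varepsilon^3/(36r)$, and choose $M>2$ with $r/(M-2)^2\le\varepsilon/4$. Take $T$ and $\kappa$ from Lemma~\ref{lem:stat} with $s_*=s_0/2$. Choose $\varrho>0$ such that $\norm{\nabla\phi_s(\bw)-\nabla\phi_s(\bw')}\le\kappa/2$ whenever $\norm{\bw-\bw'}\le\varrho$ and $s\ge s_0/2$. In this proof, $C$, $C_1$ and $c_1$ depend only on these choices. The other parameters are chosen in the order
\[
(J,\Delta_1,\dots,\Delta_J),\quad(I,M'),\quad(\beta,\alpha,\zeta),\quad Q,\quad\delta,\quad\Lambda,
\]
with $\Delta_j\le s_0/2$, $M'\ge M$, $\zeta\le s_0/4$ and $Q\ge2$. Only $\Lambda$ depends on $R$.

Let $\cG_k$ be the $\sigma$-algebra generated by $\bP_H\bU$ and $\bP_k\bU$. Let $D_k$ be the rank of $\bP_k$.

\textbf{Step 1. The schedule.} Put $h=\lceil1/\zeta\rceil$ and $\Lambda_0=\Lambda Q^{h+1}$. Let $k_*$ be the last scale with $\lambda_{k_*}\ge\Lambda Q^h$. We give up on the points with $s_i(k_*)\ge s_0/2$. Deleting and projecting inputs cannot increase any eigenvalue of their second moment matrix. Since $\lambda_{k_*}<\Lambda_0$, this gives
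\[
\sum_{i\in S'}s_i(k_*)\le\Lambda_0d_\eta(\hat\bSigma)+\eta N .
\]
By Markov's inequality, these points account for the second term in the proposition.

Call a scale $l$ \emph{quiet} for $i$ if $s_i(l)-s_i(l+1)\le\zeta$. Any $h$ consecutive scales include a quiet one. There are $J$ rounds. In round $j$, a point at scale $k$ does nothing if $s_i(k)<s_0$. Otherwise it makes the following moves.
\begin{itemize}[itemsep=0mm]
\item A short move to the largest quiet scale $l>k$ with $s_i(k)-s_i(l)\le\Delta_j$, if there is one. Points with the same $l$ form a class.
\item A flat move from its current scale to the next quiet scale. Points with the same starting and ending scales form a class.
\end{itemize}
Such a round lowers $s_i$ by more than $\Delta_j$. If $\sum_j\Delta_j\ge1$, every point therefore ends with $s_i<s_0$. All variances used in \eqref{eq:update} are at least $s_0/2$. All scales visited are at most $k_*+h$, so they satisfy $\lambda_l\ge\Lambda$. Summing a geometric series for each eigenvalue gives
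\begin{equation}\label{eq:ranks}
\sum_lD_l\lambda_l\le2N,\qquad\sum_{l\le k_*+h}D_l\le2N/\Lambda .
\end{equation}

\textbf{Step 2. An ideal run.} For a move from $k$ to $l$, write $\bW_i=\bW_i(k)$ and $\bW_i'=\bW_i(l)$. The \emph{ideal run} is the algorithm with $\hat\bmm$ replaced by $\bmm$, and with $T(y_i)$ replaced by
\[
T_i^\circ\coloneqq\begin{cases}\phi_{s_i}(\bW_i')&\text{in a short move},\\ \phi_{s_i}(\bW_i)+\nabla\phi_{s_i}(\bW_i)(\bW_i'-\bW_i)&\text{in a flat move}.\end{cases}
\]
By induction on the moves, the ideal state of a point at scale $l$ is $\cG_l$-measurable. Steps 3 and 4 concern the ideal run only.

\textbf{Step 3. The error of one move.} Let $\be_i=\bp_i-\bW_i'$ and $\bn_i=\bo_i-\bW_i'$. We claim that there is a variable $E_i$, the same for all iterations of the move, such that
\begin{equation}\label{eq:local}
\norm{\bn_i}^2\le\tfrac14\norm{\be_i}^2+E_i^2,\qquad
\E[\omega_iE_i^2]\le C\,\E\big[\omega_i\norm{\hat\bw_i-\bW_i}^2\big]+Ce^{-c_1/\Delta_j}.
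\end{equation}

For a short move, let $\Psi(\bw)=\bw-\bL_i\phi_{s_i}(\bw)$, so that $\bn_i=\Psi(\bq_i)-\Psi(\bW_i')$. Since $\bL_i\nabla\phi_{s_i}(\hat\bw_i)=\bI$ and $\norm{\bL_i}\le1/\kappa$, the map $\Psi$ is $\frac12$-Lipschitz on the ball of radius $\varrho$ around $\hat\bw_i$. It is $C$-Lipschitz everywhere. If $\bW_i'$ lies in that ball, then $\norm{\bn_i}\le\frac12\norm{\bq_i-\bW_i'}\le\frac12\norm{\be_i}$. If not, then $\norm{\bn_i}\le2C\norm{\hat\bw_i-\bW_i'}$, and
\[
\norm{\hat\bw_i-\bW_i'}^2\le4\norm{\hat\bw_i-\bW_i}^2+4\norm{\bW_i'-\bW_i}^2\,\ind\{\norm{\bW_i'-\bW_i}>\varrho/2\}.
\]
The increment is Gaussian with variance at most $\Delta_j$, which proves \eqref{eq:local}.

For a flat move, $\bq_i=\hat\bw_i$ and
\[
\bn_i=\hat\bw_i-\bW_i+\bL_i\big(\phi_{s_i}(\bW_i)-\phi_{s_i}(\hat\bw_i)\big)+\bL_i\big(\nabla\phi_{s_i}(\bW_i)-\nabla\phi_{s_i}(\hat\bw_i)\big)(\bW_i'-\bW_i).
\]
We may take $E_i=C\norm{\hat\bw_i-\bW_i}(1+\norm{\bW_i'-\bW_i})$. The increment is independent of $\cG_k$, so \eqref{eq:local} holds again.

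The field $\bW'-\bmm$ lies in the range of $\Pi_\cC$. Before clipping, the next iterate therefore has error $\Pi_\cC[(1-\omega)\be+\omega\bn]$. Clipping adds at most $4\norm{\bW_i'}^2\ind\{\norm{\bW_i'}>M'\}$ to the squared error at $i$. By convexity and \eqref{eq:local}, the new errors $\be_i^+$ satisfy
\[
\sum_{i\in\cC}\norm{\be_i^+}^2\le\sum_{i\in\cC}\Big(\norm{\be_i}^2-\tfrac34\omega_i\norm{\be_i}^2+\omega_iE_i^2+4\norm{\bW_i'}^2\ind\{\norm{\bW_i'}>M'\}\Big).
\]
Initially $\E\norm{\be_i}^2\le C$. Telescoping over $I$ iterations and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:move}
\sum_{i\in\cC}\E\big[\omega_i\norm{\bar\bp_i-\bW_i'}^2\big]\le C_1\sum_{i\in\cC}\Big(\E\big[\omega_i\norm{\hat\bw_i-\bW_i}^2\big]+e^{-c_1/\Delta_j}+\vartheta\Big),
\end{equation}
where $C_1\ge2$ and $\vartheta\coloneqq1/I+\E[\norm\bG^2;\norm\bG>M']$.

\textbf{Step 4. Summing the errors.} Number the half-rounds $t=1,\dots,2J$. Let $v_t$ be the sum over all points of $\frac1N\E[\omega_i\norm{\bar\bp_i-\bW_i'}^2]$ in half-round $t$. For a point that does not move, we read $\bar\bp_i=\hat\bw_i$ and $\bW_i'=\bW_i$.

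Weights only decrease, and the new estimate equals $\bar\bp_i$ whenever the new weight is positive. So \eqref{eq:move} gives $v_t\le C_1(v_{t-1}+e^{-c_1/\Delta_{\lceil t/2\rceil}}+\vartheta)$, with $v_0=0$. Choose
\[
\Delta_j=\frac{c_1}{A+(J-j+1)\ln(2C_1^2)} .
\]
Then
\[
\sum_{t=1}^{2J}v_t\le4\sum_{j=1}^JC_1^{2(J-j+1)}\big(e^{-c_1/\Delta_j}+\vartheta\big)\le4e^{-A}+4JC_1^{2J}\vartheta .
\]
We first take $A$ large. We then take $J$ with $\sum_j\Delta_j\ge1$, which is possible because the harmonic series diverges. Finally we take $I$ and $M'$ large. This ensures that $(1+9/\varepsilon^2)\sum_tv_t\le\varepsilon/4$.

By Doob's inequality, the martingale $\bW_i(\cdot)$ leaves $\Ball_{M-2}$ with probability at most $\varepsilon/4$. If it stays inside, then $\omega_i$ starts at one, and each move lowers it by $\omega_i(1-\chi(\bar\bp_i))\le\omega_i\norm{\bar\bp_i-\bW_i'}^2$. Hence the final weights satisfy $\frac1N\sum_i\E(1-\omega_i)\le\varepsilon/4+\sum_tv_t$. Writing $\hat\bw_i^\circ$ for the final ideal estimate and $k_i$ for the final scale, we conclude that
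\begin{equation}\label{eq:ideal}
\frac1N\sum_i\Prob\big(\norm{\hat\bw_i^\circ-\bW_i(k_i)}>\varepsilon/3\big)\le\frac1N\sum_i\E(1-\omega_i)+\frac{9v_{2J}}{\varepsilon^2}\le\frac\varepsilon2 .
\end{equation}

\textbf{Step 5. Comparing the two runs.} Mark ideal quantities by $\circ$. The variables $\bp_i$, $\hat\bw_i$, $\omega_i$ and $T(y_i)$ are bounded, and $\bp_i+\omega_i(\bo_i-\bp_i)$ is a Lipschitz function of them. It is also affine in $T(y_i)$. Projection and clipping are nonexpansive, and $\chi$ is Lipschitz.

In each iteration, we first replace the actual state by the ideal state, $\hat\bmm$ by $\bmm$, and the observed labels by the unaltered ones. We then replace $T(y_i)$ by $T_i^\circ$. The second replacement changes the unclipped iterate by $\Pi_\cC\bxi$, where
\[
\bxi_i\coloneqq\omega_i^\circ\bL_i^\circ\big(T(y_i)-T_i^\circ\big).
\]
There are $2JI$ iterations in total. Hence
\begin{equation}\label{eq:compare}
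\norm{\hat\bw-\hat\bw^\circ}_N^2\le C_2\,(\beta+\alpha+\Xi),\qquad \Xi\coloneqq\max_{t\le2J}\ \frac1N\sum_{\cC}\E\norm{\Pi_\cC\bxi}^2,
\end{equation}
where the sum is over the classes of half-round $t$. The constant $C_2$ depends on $J$, $I$ and $M'$, but not on the later parameters.

\textbf{Step 6. Bounding $\Xi$.} If a field $F$ has conditional second moment matrix $K$, then $\norm{\Pi_\cC F}^2$ has conditional mean $\tr(\Pi_\cC K)$. For every symmetric matrix $K$,
\[
\tr(\Pi_\cC K)\le\min\big(D_l\norm K,\ \sqrt{D_l}\,\norm K_F\big).
\]

\emph{Short moves.} The coefficient $\omega_i^\circ\bL_i^\circ$ is bounded and $\cG_l$-measurable. Write
\[
T(y_i)-T_i^\circ=\big[T(y_i)-\phi_{s_i(l+1)}(\bW_i(l+1))\big]+\big[\phi_{s_i(l+1)}(\bW_i(l+1))-\phi_{s_i(l)}(\bW_i(l))\big].
\]
Since $l$ is quiet, $s_i(l+1)\ge s_0/4$, and the second bracket has second moment at most $C\zeta$. The first bracket is centered given $\cG_{l+1}$. Lemma~\ref{lem:cov} with $\bv_i=(\bI-\bP_{l+1})\bx_i^\perp$ bounds the norm of its matrix $K$ by $C(\lambda_{l+1}+1)$. There is one class for each $l$, so \eqref{eq:ranks} gives a total of at most $C(\zeta+1/Q+1/\Lambda)$.

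\emph{Flat moves.} Condition on $\cG_k$, which fixes all coefficients in the class. Write
\[
T(y_i)-T_i^\circ=F_i+\nabla\phi_{s_i}(\bW_i)\big(\bz_i-\bW_i(l+1)\big)+\nabla\phi_{s_i}(\bW_i)\big(\bW_i(l+1)-\bW_i(l)\big),
\]
where $F_i\coloneqq T(y_i)-\phi_{s_i}(\bW_i)-\nabla\phi_{s_i}(\bW_i)(\bz_i-\bW_i)$. The third term has second moment at most $C\zeta$. For the second term, Schur's inequality gives $\norm K\le C\lambda_{l+1}$. There are at most $h$ classes for each $l$, so these two terms contribute at most $C(\zeta+h/Q)$.

Now let $\bv_i=(\bI-\bP_k)\bx_i^\perp$, so that $\bz_i-\bW_i=\bU^\top\bv_i$. By Gaussian integration by parts, $F_i$ is $T(y_i)$ with its Hermite components of degrees zero and one in $\bU^\top\bv_i$ removed. By Lemma~\ref{lem:cov}, the matrix $K$ of the field $\omega^\circ\bL^\circ F$ has bounded entries, and $|K_{ij}|\le C\ip{\bv_i}{\bv_j}^2$ for $i\neq j$.

Split $K=K'+K''$, where $K'$ keeps the diagonal and the entries with $|\ip{\bv_i}{\bv_j}|>\delta$. Since $\ip{\bv_i}{\bv_j}=\ip{\bx_i^\perp}{\bv_j}$ and the inputs are spread, each row of $K'$ has at most $R+1$ nonzero entries. Thus $\norm{K'}\le C(R+1)$. For the rest,
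\[
\norm{K''}_F^2\le C\delta^2\sum_{i,j\in\cC}\ip{\bv_i}{\bv_j}^2\le C\delta^2\lambda_k|\cC|\le C\delta^2Q^h\lambda_l|\cC| .
\]
By Cauchy--Schwarz and \eqref{eq:ranks}, $\sum_\cC\sqrt{D_l\lambda_l|\cC|}\le\sqrt{2h}\,N$. Collecting all terms,
\[
\Xi\le C\Big(\zeta+\frac hQ+\delta\sqrt{hQ^h}+\frac{h(R+1)}{\Lambda}\Big).
\]

\textbf{Step 7. Finishing the proof.} Choose $\beta,\alpha,\zeta,Q,\delta,\Lambda$ in this order so that the right side of \eqref{eq:compare} is at most $\varepsilon^3/36$. Then $\norm{\hat\bw_i-\hat\bw_i^\circ}>\varepsilon/3$ has average probability at most $\varepsilon/4$. Since $s_i(k_i)<s_0$, the event $\norm{\bz_i-\bW_i(k_i)}>\varepsilon/3$ also has probability at most $\varepsilon/4$. Together with \eqref{eq:ideal}, this proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

By Markov's inequality, it suffices to bound $\frac1N\sum_i\E\min(1,|\hat y_i-g(\bz_i)|)$ by an absolute constant times $\varepsilon$, for every $\varepsilon$.

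Choose $M_0$ with $\Prob(\norm\bG>M_0)\le\varepsilon$. Choose a truncation level $B\ge1$ such that $\int\clip_B(y)\,\mathrm{d}\link_{\bz}$ is within $\varepsilon$ of $g(\bz)$ on $\Ball_{M_0+1}$. Choose $\varepsilon'\le\varepsilon$ such that $g$ changes by at most $\varepsilon$ over distance $\varepsilon'$ in that ball.

Two points in the same group of Stage 1 satisfy $\Prob(\norm{\bz_i-\bz_j}>\varepsilon')\le4r\rho^2/\varepsilon'^2$. So the average error on these groups is at most
\[
3\varepsilon+\mathcal{O}\big(Br\rho^2/\varepsilon'^2+B/\sqrt{m_0}+B\alpha\big),
\]
which is $\mathcal{O}(\varepsilon)$ for suitable $\rho$, $m_0$ and $\alpha$.

Next, take $s_0,\delta,\beta$ from Proposition~\ref{prop:track} with accuracy $\varepsilon'$, and decrease $\delta$ so that $\delta\le\varepsilon$. Proposition~\ref{prop:cluster} provides $R$, which determines $\Lambda_0$. Let $\alpha$ be the smallest of the values required above. Set $\eta=\varepsilon s_0$ and $C\ge\Lambda_0/(\varepsilon s_0)$. The two propositions show that $\norm{\hat\bw_i-\bz_i}\le\varepsilon'$ on $S$, apart from an expected $\mathcal{O}(\varepsilon N)$ points. If also $\norm{\bz_i}\le M_0$, then $|g(\hat\bw_i)-g(\bz_i)|\le\varepsilon$.

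Each of the boundedly many rounds performs greedy searches and at most $\mathcal{O}(N)$ eigendecompositions and projections. This gives the running time. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $B=\varepsilon^{-1/2}$. Replace each input of norm above $B$ by $0$, and redraw its label from $\link_0$. Then divide all inputs by $B$. The link becomes $\bz\mapsto\link_{B\bz}$, which is regular. Next, multiply each label by an independent uniform element of $\{0,2\}$. This preserves both regularity and the regression function.

Insert the test input at a uniformly random position, give it the label $0$, and apply Theorem~\ref{thm:fixed} with $N=n+1$. The resulting data have the law of the thinned model, conditioned on the multiplier at the test position being zero. This event is independent of the inputs and has probability $1/2$. So, for inputs that satisfy the hypothesis of Theorem~\ref{thm:fixed}, the failure probability at the test position is at most $2\varepsilon$.

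Let $\eta'$ be the constant of Theorem~\ref{thm:fixed}, and set $\eta=\varepsilon\eta'$. The mass of $\hat\bSigma$ outside the top $d_\eta(\bSigma)$ eigenvectors of $\bSigma$ has mean at most $\eta$. Hence $d_{\eta'}(\hat\bSigma)\le d_\eta(\bSigma)$ with probability at least $1-\varepsilon$. The test input was replaced with probability at most $\varepsilon$. The total failure probability is at most $4\varepsilon$, and rescaling $\varepsilon$ completes the proof. \qed

\section{Proofs of Section~\ref{sec:imp}}

\subsection{Proof of Proposition~\ref{prop:examples}}

The characteristic function of the noise is analytic near the real axis, so its real zeros are isolated. We can therefore divide it out. Let $\gamma_{\bw}$ be the density of $\mathcal{N}(\bw,s\bI_r)$. Regularity then fails only if $g$ pushes the signed measure $h(\bz)\,\mathrm{d}\bz$ forward to zero for
\begin{equation}\label{eq:h}
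h=\gamma_{\bw}-\gamma_{\bw'}\ \text{ with }\bw\ne\bw',\qquad\text{or}\qquad h=\ip{\bv}{\bz-\bw}\gamma_{\bw}\ \text{ with }\bv\ne0 .
\end{equation}
Each such $h$ is odd about a hyperplane and positive on one side of it. Its integral over a ball thus vanishes only if the center lies on that hyperplane.

\textbf{Part (a).} Absorb the biases into $\bw$. For $Z\sim\mathcal{N}(w,s)$, the function $\mathcal{M}(\tau,w)\coloneqq\E e^{\tau\max(Z,0)}$ is entire in $\tau$. We need two asymptotic facts.

First, let $|\tau|\to\infty$ with $\operatorname{Re}\tau\le0$. Integration by parts shows that $\mathcal{M}\to\Prob(Z<0)>0$ and that $\partial_w\mathcal{M}$ stays bounded. Second, for real $\tau\to+\infty$,
\[
\mathcal{M}(\tau,w)=e^{\tau w+s\tau^2/2}\big(1+\mathcal{E}(\tau,w)\big),\qquad \mathcal{E}(\tau,w)\coloneqq e^{-\tau w-s\tau^2/2}\,\E[1-e^{\tau Z};Z<0].
\]
The last expectation tends to a positive limit and has bounded derivative in $w$. Hence $\partial_w\mathcal{E}\sim-\tau\mathcal{E}$.

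Suppose that injectivity fails, so that $\prod_j\mathcal{M}(a_j\tau,w_j)/\mathcal{M}(a_j\tau,w_j')\equiv1$. Keep only the indices with $w_j\ne w_j'$. Replacing $g$ by $-g$ if necessary, one of them has $a_j>0$. Let $F$ be the product over those with $a_j>0$.

By the first fact, $F$ is bounded near infinity in the closed left half-plane. It equals the reciprocal of the remaining factors, so it is also bounded near infinity in the closed right half-plane. Being meromorphic, $F$ is rational, and its limit at infinity is finite and nonzero. On the positive axis,
\[
\ln F(\tau)=\tau\sum_{a_j>0}a_j(w_j-w_j')+\sum_{a_j>0}\ln\frac{1+\mathcal{E}(a_j\tau,w_j)}{1+\mathcal{E}(a_j\tau,w_j')} .
\]
So the linear term vanishes, and $F-1$ decays faster than every power. This forces $F\equiv1$. However, the second sum is asymptotic to $\pm\mathcal{E}(a_j\tau,\min(w_j,w_j'))\neq0$, where $a_j$ is the smallest weight in the sum. This is a contradiction.

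Suppose instead that $\sum_jv_j\,\partial_w\mathcal{M}(a_j\tau,w_j)/\mathcal{M}(a_j\tau,w_j)\equiv0$. Keep only the indices with $v_j\neq0$, and let $F$ be the sum over those with $a_j>0$. As before, we may assume that this sum is nonempty, and $F$ is rational and bounded at infinity. On the positive axis, $F$ is linear up to a term that decays faster than every power. So $F\equiv0$, and the linear part vanishes. But the remainder is asymptotic to $-v_ja_j\tau\,\mathcal{E}(a_j\tau,w_j)\ne0$ for the smallest $a_j$, again a contradiction.

\textbf{Part (b).} We may assume that the leading coefficient is positive. If the degree is odd, then $\{g>c\}$ is a half-line for large $c$, and no $h$ in \eqref{eq:h} integrates to zero over a half-line. If the degree is even, then $\{g\le c\}$ is an interval for large $c$. If $h$ integrates to zero over all of these intervals, they share a midpoint $z_0$. Then $g(2z_0-z)=g(z)$ for all large $z$, and hence for all $z$.

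\textbf{Part (c).} Let $\bz_*$ be one of the given critical points. Let $\psi$ be a smooth bump function that equals one near $g(\bz_*)$ and has small support. Since $g$ is proper, $\psi\circ g$ has compact support, and this support contains no other critical point. By stationary phase, $\tau^{r/2}|\int e^{\mathrm{i}\tau g}\psi(g)h\,\mathrm{d}\bz|$ converges to a positive multiple of $|h(\bz_*)|$ as $\tau\to\infty$. A zero pushforward would make $h$ vanish at $r+1$ affinely independent points, which is impossible.

\textbf{Part (d).} Restrict $(s,\bw,\bw')$ to a compact range. As in Lemma~\ref{lem:stat}, regularity on this range is witnessed uniformly by finitely many statistics $e^{\mathrm{i}\tau g}$. It is therefore an open condition in the uniform norm, and the regular links form a $G_\delta$ set.

For density, take $r+1$ small balls with affinely independent centers. Let $\chi_j$ be continuous cutoffs with small disjoint supports, equal to one exactly on these balls. Replace $g$ by $g+\sum_j\chi_j(c_j-g)$, with $c_j$ close to the value of $g$ at the $j$-th center. This change is uniformly small. For almost every choice of the $c_j$, the level set at height $c_j$ is the $j$-th ball, up to a null set. A zero pushforward would then put all the centers on one hyperplane. \qed

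\subsection{Proof of Corollary~\ref{cor:relu}}

The fourth moment of $f(\bx)$ is bounded uniformly over $\Theta$ and $\mu$. For known parameters, we clip the prediction of Theorem~\ref{thm:main} at a large constant and take the accuracy small enough. This gives mean squared error at most $\varepsilon/8$.

Now fix a point of $\Theta$, and let $\alpha$ be its tolerance in Theorem~\ref{thm:fixed}. For all parameters in a small neighborhood, and uniformly over $\norm\bx\le1$, the two networks differ by at most $\varepsilon/8$ in mean square. Because the noise is Gaussian, their labels can also be coupled to differ with probability at most $\alpha$. The same algorithm therefore has error at most $\varepsilon/2$ throughout this neighborhood.

Finitely many such neighborhoods cover $\Theta$. We run the corresponding algorithms and select the one with the smallest square loss on $m$ further samples. The losses have bounded variance, so selection adds $\mathcal{O}(m^{-1/2})$ to the expected error, with a constant that depends only on $\Theta$, $\sigma$ and $\varepsilon$. A constant $m$ completes the proof. \qed

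\end{document}
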